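\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\C{{\mathbb C}}
\def\M{{\mathbb M}}
\def\K{{\mathbb K}}
\def\Sp{{\mathbb S}}
\def\F{{\mathcal F}}
\def\cC{{\mathcal C}}
\def\cH{{\mathcal H}}

\begin{document}

\title{Strict positive definiteness with few positive coefficients on two-point homogeneous manifolds: The recurrence approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study kernels that are diagonal in an eigenbasis of a compact two-point homogeneous manifold of dimension at least two. For arbitrary bases we weaken the asymptotic condition of Guella and J\"ager for strict positive definiteness to an inequality with optimal constant. For the standard spherical harmonics we prove that it suffices for the positive coefficients to meet each member of an explicit family of congruence classes in a set that is not sparse by a power. Meeting each class is necessary. This gives the optimal form of their bound on the number of vanishing coefficients. We obtain analogous criteria on real projective spaces and, for kernels invariant under the isotropy group of a point, on the other projective spaces.
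\end{abstract}

\section{Introduction}

Strictly positive definite kernels make scattered data interpolation uniquely solvable, and they are the nondegenerate covariances of random fields; see \cite{Gn} for a survey on spheres. The isotropic case is well understood. On a sphere of dimension at least two, the criterion is that infinitely many even and infinitely many odd degrees carry positive coefficients \cite{CMS}. On the projective spaces it is that infinitely many degrees do \cite{BM}. On tori it involves congruence classes \cite{GM}.

Less is known without isotropy. Conditions for convolutional and axially symmetric kernels on spheres appear in \cite{J,BJ}, general compact manifolds are treated in \cite{GJ2}, and a construction by deformation is given in \cite{JS}. For kernels that are diagonal in an eigenbasis, the strongest sufficient condition known to us is due to Guella and J\"ager \cite[Theorem 3.2]{GJ}. It asks that the omitted eigenfunctions be pointwise negligible along a sequence of degrees, which forces the proportion of positive coefficients in those degrees to tend to one. For the standard harmonics $Y_\alpha$ on $\Sp^n$ they deduce that $o(k^{(n-j)/2})$ coefficients of degree $k$ may vanish, provided that those with $\alpha_j=0$ do not \cite[Corollary 4.4]{GJ}.

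We improve both statements. Theorem \ref{thm:general} contains their theorem and holds for every basis, and an example shows that its constant is optimal. Our main result, Theorem \ref{thm:sphere}, goes much further for the standard harmonics. The positive coefficients must meet certain congruence classes, and it suffices that they meet none of these in a thin set, where thin means sparse by a power at every scale. A proportion $k^{-o(1)}$ of each class is therefore enough, and the number of positive coefficients per degree may grow arbitrarily slowly. Under the same proviso as above, $o(k^{(n-j)/2})$ becomes $o(k^{n-1})$ for $j=1$ and an explicit multiple of $k^{n-j}$ for $2\le j<n$. Both bounds are optimal. We also obtain exact criteria for periodic sets of coefficients and for a model of independent random ones. For general sets a gap remains between our necessary and our sufficient condition; we discuss it at the end of Section 4.

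The proof counts zeros by means of a recurrence in the order of the harmonics. For a fixed recurrence with polynomial coefficients, the zeros of a solution form finitely many arithmetic progressions up to a set of density zero \cite{Be,Me}; see also \cite{BBY}. Our recurrence changes with the degree and is used on a finite range, so we need a uniform bound. We combine Schmidt's theorem on zero multiplicities \cite{Sch} with a count of repeated gaps, a device familiar from congruences with factorials \cite{GLS}. The leading coefficients of an iterated recurrence are used in a similar way by Kadets and Mangoubi \cite[Section 5]{KM}, who prove that only finitely many Legendre polynomials share a given nonzero root. The necessity of congruence conditions comes from the usual averaging over a finite group, as on tori, and is not a new idea.

Section 2 treats arbitrary bases and Section 3 proves the zero estimate. It is applied to spheres in Section 4 and to projective spaces in Section 5.

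\subsection{Definitions and notation}

Let $\M$ be a compact connected two-point homogeneous manifold of dimension at least two. By \cite{W} it is one of
\[
\Sp^n,\quad P^n(\R),\quad P^n(\C),\quad P^n(\mathbb H)\quad(n\ge2),\qquad P^2(\mathbb O).
\]
Let $H_0,H_1,\ldots$ be the eigenspaces of the Laplace--Beltrami operator. Put $m_k=\dim H_k$, and let $f_{1,k},\ldots,f_{m_k,k}$ be a basis of $H_k$, orthonormal for the invariant probability measure. By the addition formula,
\[
\varphi_k(\xi,\zeta)=\frac1{m_k}\sum_{j=1}^{m_k}f_{j,k}(\xi)\overline{f_{j,k}(\zeta)}
\]
is given by a Jacobi polynomial, normalized so that $\varphi_k(\xi,\xi)=1$. A finite subset of a sphere is called \emph{reduced} if it contains no antipodal pair. On the other manifolds every finite set is called reduced. By \cite[Lemma 2.2]{BM},
\begin{equation}\label{eq:decay}
\lim_{k\to\infty}\varphi_k(\xi,\zeta)=0\quad\text{for distinct points $\xi,\zeta$ of a reduced set.}
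\end{equation}

We consider continuous kernels given by a pointwise convergent series
\begin{equation}\label{eq:kernel}
K(\xi,\zeta)=\sum_{k=0}^\infty\sum_{j=1}^{m_k}d_{j,k}f_{j,k}(\xi)\overline{f_{j,k}(\zeta)},\qquad d_{j,k}\ge0 .
\end{equation}
By a \emph{discrete measure} we mean a nonzero finite sum $\mu=\sum c_\xi\delta_\xi$ with complex coefficients, and we write $\mu(f)=\sum c_\xi f(\xi)$.

\begin{definition}
The kernel $K$ is \emph{strictly positive definite} on $X\subset\M$ if $\sum c_\xi\overline{c_\zeta}K(\xi,\zeta)>0$ for every discrete measure supported in $X$. When $X$ is not mentioned, $X=\M$.
\end{definition}

\section{Characterizing strict positive definiteness}

As in \cite{GJ}, put $\F=\{(j,k):d_{j,k}>0\}$ and $A_k=\{j:(j,k)\in\F\}$, and let $A_k^c$ be the complement of $A_k$ in $\{1,\ldots,m_k\}$. The quadratic form in the definition equals $\sum d_{j,k}|\mu(f_{j,k})|^2$. This gives the following form of \cite[Theorem 2.1]{GJ}, which we use throughout.

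\begin{lemma}
The kernel \eqref{eq:kernel} is strictly positive definite on $X$ if and only if no discrete measure supported in $X$ annihilates all $f_{j,k}$ with $(j,k)\in\F$.
\end{lemma}

In that case $\F$ is said to \emph{induce strict positive definiteness} on $X$. We measure the omitted part of $H_k$ by
\[
\rho_k(\xi)=\frac1{m_k}\sum_{j\in A_k^c}|f_{j,k}(\xi)|^2\in[0,1].
\]
By the Cauchy--Schwarz inequality, the hypothesis of \cite[Theorem 3.2]{GJ} says that $\rho_k\to0$ pointwise along an infinite set of degrees, which on a sphere must contain infinitely many of each parity. Integrating over $\M$ shows that $|A_k|/m_k\to1$ along that set.

\begin{theorem}\label{thm:general}
Suppose that every reduced set $\Xi$ satisfies
\[
\liminf_{k\to\infty}\sum_{\xi\in\Xi}\rho_k(\xi)<1 ,
\]
where on a sphere this is required separately along the even and the odd $k$. Then $\F$ induces strict positive definiteness.
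\end{theorem}

\begin{proof}
Suppose that a discrete measure $\mu=\sum_{\xi\in\Xi}c_\xi\delta_\xi$ annihilates the functions indexed by $\F$. On a sphere, $\delta_{-\xi}$ acts on $H_k$ as $(-1)^k\delta_\xi$. For at least one parity of $k$, merging antipodal points therefore leaves a nonzero measure, and we restrict $k$ to that parity. So in all cases we may assume that $\Xi$ is reduced. Now
\[
\sum_{\xi,\zeta\in\Xi}c_\xi\overline{c_\zeta}\varphi_k(\xi,\zeta)
=\frac1{m_k}\sum_{j\in A_k^c}|\mu(f_{j,k})|^2
\le\sum_{\xi\in\Xi}|c_\xi|^2\sum_{\xi\in\Xi}\rho_k(\xi).
\]
The left side tends to $\sum|c_\xi|^2$ by \eqref{eq:decay}, which contradicts the hypothesis.
\end{proof}

\begin{proposition}
For every integer $\nu\ge1$ there are a basis and a set $\F$ that does not induce strict positive definiteness, although $|A_k^c|\le1$ for all $k$, $\lim_k\rho_k(\xi)\le1/\nu$ for all $\xi$, and $\lim_k\sum_{\xi\in\Xi}\rho_k(\xi)\le1$ for all reduced $\Xi$.
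\end{proposition}

\begin{proof}
Take a reduced set $\Xi_0$ of $\nu$ points and put $h_k=\sum_{\xi\in\Xi_0}\varphi_k(\cdot,\xi)$. Whenever $h_k\ne0$, include $h_k/\|h_k\|_2$ in the basis and omit its index from $\F$. Keep all other indices. Then $\sum_{\xi\in\Xi_0}\delta_\xi$ annihilates the retained functions. By \eqref{eq:decay}, $m_k\|h_k\|_2^2\to\nu$. Hence $\rho_k=|h_k|^2/(m_k\|h_k\|_2^2)$ tends to $1/\nu$ on $\Xi_0$, and on $-\Xi_0$ in the case of a sphere, and to zero elsewhere.
\end{proof}

Thus, for arbitrary bases, neither a positive uniform bound on $\rho_k$ nor the bound $|A_k^c|\le1$ suffices. From now on we use bases adapted to polar coordinates.

\section{The recurrence approach}

For real $a,b>-1$ and integers $0\le t\le L$ define
\[
g_t(z)=z^t\,{}_2F_1(t-L,\;t+L+a+b+1;\;2t+a+1;\;z),\qquad 0<z\le1 .
\]
This is a nonzero multiple of $z^tP_{L-t}^{(a+2t,b)}(1-2z)$. With $c_t=2t+a+1$, put
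\[
\kappa(t)=\frac{(t-L)(t-L-b)}{c_t(c_t+1)},\qquad
\tilde\kappa(t)=\frac{(t+L+a+2)(t+L+a+b+2)}{(c_t+1)(c_t+2)} .
\]

\begin{lemma}\label{lem:rec}
We have
\begin{align}
g_t(z)&=\bigl(z^{-1}-\kappa(t)-\tilde\kappa(t)\bigr)g_{t+1}(z)-\tilde\kappa(t)\kappa(t+1)g_{t+2}(z),&&t\le L-2,\label{eq:rec2}\\
g_t(1)&=\frac{(t-L-b)(t+L+a+1)}{c_t(c_t+1)}\,g_{t+1}(1),&&t\le L-1.\label{eq:rec1}
\end{align}
Moreover $g_t(1)\ne0$, and $g_t$ and $g_{t+1}$ have no common zero in $(0,1]$.
\end{lemma}

\begin{proof}
Write $F={}_2F_1$. We use Gauss's relation
\[
F(A,B;C;z)=F(A,B+1;C+1;z)-\frac{A(C-B)}{C(C+1)}\,zF(A+1,B+1;C+2;z).
\]
Let $F_0=z^{-t}g_t$, and obtain $F_1,\ldots,F_4$ by raising alternately $(B,C)$ and $(A,C)$ by one. Then $F_2=z^{-t-1}g_{t+1}$, $F_4=z^{-t-2}g_{t+2}$ and
\[
F_0=F_1-\kappa(t)zF_2,\qquad F_1=F_2-\tilde\kappa(t)zF_3,\qquad F_2=F_3-\kappa(t+1)zF_4 .
\]
Eliminating $F_1$ and $F_3$ gives \eqref{eq:rec2}. The Chu--Vandermonde identity gives
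\[
g_t(1)=(-1)^{L-t}(b+1)_{L-t}/(c_t)_{L-t}\neq0,
\]
and \eqref{eq:rec1} follows. The last coefficient in \eqref{eq:rec2} is nonzero for $t\le L-2$. A common zero of $g_t$ and $g_{t+1}$ would therefore be a zero of $g_L(z)=z^L$.
\end{proof}

We need the following special case of the main theorem of \cite{Sch}.

\begin{lemma}[Schmidt]\label{lem:schmidt}
For each $R$ there is an integer $S(R)$ with the following property. Let $\beta_1,\ldots,\beta_R$ be nonzero complex numbers such that no $\beta_i/\beta_j$ with $i\ne j$ is a root of unity, and let $v_1,\ldots,v_R\in\C$ be not all zero. Then $\sum v_i\beta_i^h=0$ for at most $S(R)$ integers $h$.
\end{lemma}

Let $\Sigma(z)$ be the set of roots of $\lambda^2-(z^{-1}-\frac12)\lambda+\frac1{16}$. It consists of two positive numbers if $0<z<1$, and $\Sigma(1)=\{\frac14\}$. Different values of $z$ give disjoint sets. For a finite set $P\subset(0,1]\times(\C\setminus\{0\})$, list the numbers
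\begin{equation}\label{eq:roots}
\lambda/w,\qquad (z,w)\in P,\quad\lambda\in\Sigma(z).
\end{equation}
We call $P$ \emph{nondegenerate} if no quotient of two different entries of this list is a root of unity. This can fail only for entries with different values of $w$. In particular, $P$ is nondegenerate if all $w$ have modulus one and no quotient of two different values of $w$ is a root of unity.

\begin{theorem}\label{thm:zeros}
Let $P$ be nondegenerate. There are $C,\delta>0$, depending only on $|P|$, such that for all $a,b>-1$, all $L$ and all nonzero $v\in\C^P$, the sequence
\[
u(t)=\sum_{(z,w)\in P}v_{z,w}\,w^tg_t(z),\qquad 0\le t\le L,
\]
has at most $CT^{1-\delta}$ zeros among any $T\ge1$ consecutive integers.
\end{theorem}

\begin{proof}
Let $R\le2|P|$ be the length of the list \eqref{eq:roots}, and let $S=S(R)$. For $0\le t\le L-1$ form a column $V(t)\in\C^R$ from the blocks
\[
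v_{z,w}w^t\bigl(g_t(z),g_{t+1}(z)\bigr)^{\top}\quad(z<1),\qquad v_{1,w}w^tg_t(1)\quad(z=1).
\]
By Lemma \ref{lem:rec}, $V(t)\ne0$. We have $u(t)=eV(t)$, where the row $e$ adds the first entries of the blocks.

Equations \eqref{eq:rec2} and \eqref{eq:rec1} give $V(t-1)=B(t)V(t)$ for $1\le t\le L-1$, with a block diagonal matrix $B(t)$ of rational functions of $t$. The polynomial
\[
p(t)=(c_t-2)(c_t-1)c_t^2(c_t+1)
\]
has no zero with $t\ge1$, and the entries of $p(t)B(t)$ are polynomials of degree at most $5$. Put $e_0=e$ and $e_h(t)=eB(t-h+1)\cdots B(t)$. Then
\begin{equation}\label{eq:shift}
u(t-h)=e_h(t)V(t),\qquad 0\le h\le t\le L-1 .
\end{equation}

Although $V(t)$ is defined only for $t<L$, we can let $t\to\infty$ in the rational matrix $B(t)$, with $a,b,L$ fixed. The limit $B_\infty$ has the blocks
\[
\frac1w\begin{pmatrix}z^{-1}-\frac12&-\frac1{16}\\[2pt]1&0\end{pmatrix}\quad(z<1),\qquad \frac1{4w}\quad(z=1),
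\]
and does not depend on $a,b,L$. Its eigenvalues are the distinct numbers \eqref{eq:roots}. The eigenvectors of a block of size two are $(\lambda,1)^\top$, so $e$ annihilates no eigenvector. For a column $y\ne0$, Lemma \ref{lem:schmidt} thus shows that $eB_\infty^hy=0$ for at most $S$ values of $h$. Consequently, the rows $eB_\infty^h$ belonging to any $S+1$ different values of $h$ span $\C^R$.

Fix an integer $H\ge1$. Call $(h_1,\ldots,h_R)\in\{0,\ldots,H-1\}^R$ a \emph{pattern} if the rows $eB_\infty^{h_i}$ are linearly independent. For a pattern, the rational function $\det(e_{h_i}(t))_{i=1}^R$ has a nonzero limit at infinity. Multiplying row $i$ by $p(t)\cdots p(t-h_i+1)$ turns it into a nonzero polynomial of degree at most $5RH$. Call the integer roots of these polynomials \emph{exceptional}. There are at most $5RH^{R+1}$ exceptional integers.

Suppose that an interval of $H$ consecutive integers contains more than $S$ zeros of $u$ in $[0,L-1]$, and let $t$ be the largest of them. The differences between $t$ and these zeros contain a pattern. By \eqref{eq:shift}, the corresponding rows $e_{h_i}(t)$ annihilate $V(t)\ne0$. Hence $t$ is exceptional.

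Now cover the given $T$ integers by $\lceil T/H\rceil$ disjoint intervals of $H$ integers each. At most $5RH^{R+1}$ of them contain an exceptional integer. Allowing for $t=L$, the number of zeros is at most
\[
1+S\lceil T/H\rceil+5RH^{R+2}.
\]
The choice $H=\lceil T^{1/(R+3)}\rceil$ proves the theorem with $\delta=1/(2|P|+3)$.
\end{proof}

\section{The recurrence approach for the sphere}

Let $n\ge2$; the sphere $\Sp^n$ is denoted by $\Sp^{d-1}$ in \cite{GJ}. For $x=(x_0,\ldots,x_n)\in\Sp^n$ put $r_j=(x_0^2+\cdots+x_j^2)^{1/2}$, and introduce angles by
\[
x_0+ix_1=r_1e^{i\theta_1},\qquad (x_j,r_{j-1})=r_j(\cos\theta_j,\sin\theta_j),\quad 2\le j\le n.
\]
Up to nonzero normalizing constants, the standard spherical harmonics are
\begin{equation}\label{eq:Y}
Y_\alpha(x)=e^{i\alpha_1\theta_1}\prod_{j=2}^n(\sin\theta_j)^{|\alpha_{j-1}|}\,
C^{|\alpha_{j-1}|+(j-1)/2}_{\alpha_j-|\alpha_{j-1}|}(\cos\theta_j),
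\end{equation}
where $\alpha\in\Z^n$ satisfies $|\alpha_1|\le\alpha_2\le\cdots\le\alpha_n$ and $C^\lambda_N$ is the Gegenbauer polynomial; see \cite[Theorem 1.5.1]{DX}. The degree of $Y_\alpha$ is $\alpha_n$. In this section $\F$, $A_k$ and $A_k^c$ are sets of such indices.

Let $\Lambda_1$ be the set of all indices and $X_1=\{x:r_1>0\}$. Put $\Lambda_{n+1}=\emptyset$ and
\[
\Lambda_s=\{\alpha:\alpha_1=\cdots=\alpha_{s-1}=0\},\qquad X_s=\{x:r_{s-1}=0<r_s\},\qquad 2\le s\le n .
\]
The sets $X_s$ partition the sphere. Since $\sin\theta_s=0$ on $X_s$ for $s\geq 2$,
\begin{equation}\label{eq:vanish}
Y_\alpha=0\ \text{ on }X_s\cup\cdots\cup X_n\quad\text{whenever }\alpha\notin\Lambda_s .
\end{equation}

\begin{definition}
A \emph{class of level $s$} is a subset of $\Lambda_s$ obtained by prescribing the residue of $\alpha_s$ modulo $M$ and the parities of $\alpha_{s+1},\ldots,\alpha_n$. Here $M$ is any positive even integer if $s=1$, and $M=2$ if $s\ge2$.

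For $s<n$, a set $E\subset\Lambda_s$ is \emph{$s$-thin} if there are $C,\delta>0$ such that
\[
\bigl|\{\alpha\in E:\alpha_n=k,\ (\alpha_s,\ldots,\alpha_{n-1})\in Q\}\bigr|\le CT^{n-s-\delta}
\]
for all $k$, all $T\ge1$ and all products $Q$ of $n-s$ intervals of $T$ consecutive integers. Only the empty set is \emph{$n$-thin}.
\end{definition}

Finite unions of $s$-thin sets are $s$-thin, and so is $\Lambda_{s+1}$. An $s$-thin set has $O(k^{n-s-\delta})$ elements of degree $k$. In contrast, a class of level $s$ has $(\vartheta_s+o(1))k^{n-s}$ elements in each degree $k$ of its prescribed parity, where
\begin{equation}\label{eq:size}
\vartheta_1=\frac{2^{3-n}}{M(n-1)!},\qquad \vartheta_s=\frac1{2^{n-s}(n-s)!}\quad(s\ge2).
\end{equation}

The classes come from symmetries. On $X_s$ put $w(x)=e^{i\theta_1}$ if $s=1$, and $w(x)=\operatorname{sign}x_s$ if $s\ge2$. Let $\Gamma$ be the finite abelian group generated by the reflections $x_j\mapsto-x_j$ with $j>s$ and by the map that multiplies $w$ by $e^{2\pi i/M}$. For $\alpha\in\Lambda_s$ we have $Y_\alpha(\gamma x)=\chi_\alpha(\gamma)Y_\alpha(x)$. The character $\chi_\alpha$ takes the values $(-1)^{\alpha_j-\alpha_{j-1}}$ and $e^{2\pi i\alpha_s/M}$ on these generators. So the classes of level $s$ and modulus $M$ correspond bijectively to the characters of $\Gamma$.

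\begin{proposition}\label{prop:thin}
For every discrete measure $\mu$ supported in $X_s$ there is a class $\cC$ of level $s$ such that $\{\alpha\in\cC:\mu(Y_\alpha)=0\}$ is $s$-thin.
\end{proposition}

\begin{proof}
We first choose the class. If $s=1$, take an even $M$ such that every root of unity among the quotients $w(x)/w(x')$, $x,x'\in\operatorname{supp}\mu$, has order dividing $M$. Choose a set $\Xi$ of representatives of the $\Gamma$-orbits that meet the support. We can arrange that $x_j\ge0$ for $j>s$ and $x\in\Xi$, and that each quotient $w(x)/w(x')$ with $x,x'\in\Xi$ is either $1$ or not a root of unity. For $s\ge2$ we take $w=1$ on $\Xi$. A point of $\Xi$ is determined by $w(x)$ and the numbers $z_j(x)=\sin^2\theta_j\in(0,1]$, $j>s$.

Let $\Gamma_x$ be the stabilizer of $x$. For $\alpha$ in the class belonging to a character $\chi$,
\[
\mu(Y_\alpha)=\sum_{x\in\Xi}v_xY_\alpha(x),\qquad
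v_x=\frac1{|\Gamma_x|}\sum_{\gamma\in\Gamma}\chi(\gamma)\mu(\{\gamma x\}).
\]
Fix $y\in\Xi$. By Fourier inversion on $\Gamma$ there is a $\chi$ with $v_y\ne0$. Let $\cC$ be its class. For $j>s$ let $\eta_j,\epsilon_j\in\{0,1\}$ be the parities of $\alpha_{j-1}$ and of $\alpha_j-\alpha_{j-1}$ on $\cC$. If $y_j=0$, then the $j$th reflection fixes $y$, and $v_y\neq0$ forces $\epsilon_j=0$.

Next we express the factors of \eqref{eq:Y} through the functions of Section 3. For $\lambda>0$ and $\epsilon\in\{0,1\}$, the quadratic transformation reads
\[
C^\lambda_{2N+\epsilon}(\cos\theta)=C^\lambda_{2N+\epsilon}(1)\,(\cos\theta)^\epsilon\,
{}_2F_1(-N,N+\epsilon+\lambda;\lambda+\tfrac12;\sin^2\theta).
\]
For $\alpha\in\cC$ and $j>s$, the $j$th factor of \eqref{eq:Y} is therefore a nonzero constant times $(\sin\theta_j)^{\eta_j}(\cos\theta_j)^{\epsilon_j}g_t(z_j)$, with
\begin{equation}\label{eq:param}
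t=\frac{|\alpha_{j-1}|-\eta_j}2,\quad L=\frac{\alpha_j-\eta_j-\epsilon_j}2,\quad a=\eta_j+\frac j2-1,\quad b=\epsilon_j-\frac12 .
\end{equation}
Denote this $g_t(z)$ by $G_j(\alpha_{j-1},\alpha_j;z)$. Absorb the factors $(\sin\theta_j)^{\eta_j}(\cos\theta_j)^{\epsilon_j}$ into $v_x$. By the previous paragraph $v_y$ remains nonzero. On $\cC$, the number $\mu(Y_\alpha)$ is now a nonzero multiple of
\[
U_s=\sum_{x\in\Xi}v_x\,w(x)^{\alpha_s}\prod_{i=s+1}^nG_i(\alpha_{i-1},\alpha_i;z_i(x)).
\]
If $s=n$, then $\Xi=\{y\}$ and $U_s=v_y\neq0$, as required.

Let $s<n$. For $s<j\le n$, let $\Xi_j$ consist of the points of $\Xi$ at which $w,z_{s+1},\ldots,z_j$ have the same values as at $y$, and put
\[
U_j=\sum_{x\in\Xi_j}v_x\prod_{i=j+1}^nG_i(\alpha_{i-1},\alpha_i;z_i(x)).
\]
Then $U_j$ depends only on $\alpha_j,\ldots,\alpha_n$, and $U_n=v_y\ne0$. Hence, if $\mu(Y_\alpha)=0$, there is a $j$ with $s\le j<n$ and $U_j=0\ne U_{j+1}$.

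Fix such a $j$, and fix all entries of $\alpha$ other than $\alpha_j$ in such a way that $U_{j+1}\ne0$. Collect the terms of $U_j$ according to the value of $(z_{j+1}(x),w(x))$. By \eqref{eq:param}, on each of the ranges $\alpha_j\ge0$ and $\alpha_j<0$, the sum $U_j$ agrees with a sequence $u(t)$ as in Theorem \ref{thm:zeros}, where $|\alpha_j|=2t+\eta_{j+1}$. The set $P$ consists of the pairs $(z_{j+1}(x),w(x)^{\pm2})$ if $j=s$, the sign being that of the range, and of the pairs $(z_{j+1}(x),1)$ if $j>s$. It is nondegenerate by the choice of $\Xi$. The coefficient of the pair belonging to $y$ has modulus $|U_{j+1}|\ne0$.

So $U_j$ vanishes for at most $CT^{1-\delta}$ among any $T$ consecutive values of $\alpha_j$, with constants depending only on $|\Xi|$. Given the degree and a cube $Q$ of side $T$, the other entries of $\alpha$ can be chosen in at most $T^{n-s-1}$ ways. Summing over $j$ completes the proof.
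\end{proof}

\begin{theorem}\label{thm:sphere}
Let $n\ge2$ and let $\F$ be a set of indices of standard harmonics on $\Sp^n$. Consider the following properties.
\begin{enumerate}
\item For every $s$ and every class $\cC$ of level $s$, the set $\F\cap\cC$ is not $s$-thin.
\item For every $s$ and every $s$-thin set $E$, the set $(\F\cap\Lambda_s)\setminus E$ induces strict positive definiteness on $X_s$.
\item $\F$ induces strict positive definiteness on $\Sp^n$.
\item $\F$ meets both classes of level $n$, and it meets every class of level $s<n$ in an infinite set.
\end{enumerate}
Then $(1)\Leftrightarrow(2)\Rightarrow(3)\Rightarrow(4)$.
\end{theorem}

\begin{proof}
Suppose that (2) fails, so that a discrete measure on $X_s$ annihilates the harmonics indexed by $(\F\cap\Lambda_s)\setminus E$. For the class $\cC$ given by Proposition \ref{prop:thin}, the set $\F\cap\cC$ lies in the union of two $s$-thin sets. Thus (1) implies (2).

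Suppose that a discrete measure $\mu$ annihilates the harmonics indexed by $\F$. Let $s$ be the least index such that $X_s$ meets its support. By \eqref{eq:vanish}, the restriction of $\mu$ to $X_s$ annihilates those indexed by $(\F\cap\Lambda_s)\setminus\Lambda_{s+1}$. Thus (2) implies (3).

Finally, let $\cC$ be a class of level $s$ with character $\chi$. If $x\in X_s$ and $x_j\ne0$ for all $j>s$, then $\Gamma_x$ is trivial, and
\[
\mu_x=\sum_{\gamma\in\Gamma}\overline{\chi(\gamma)}\,\delta_{\gamma x}
\]
is a discrete measure on $X_s$. By \eqref{eq:vanish} and the orthogonality of characters, it annihilates every $Y_\alpha$ with $\alpha\notin\cC$. Taking $E=\F\cap\cC$ shows that (2) fails if (1) does. It also follows that (3) requires $\F\cap\cC\ne\emptyset$. For $s<n$ there are infinitely many $\mu_x$ with disjoint supports. If $\F\cap\cC$ is finite, a nontrivial combination of them annihilates the harmonics indexed by $\F\cap\cC$ as well. Thus (3) implies (4).
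\end{proof}

\begin{corollary}
For the standard harmonics on $\Sp^n$ the following hold.
\begin{enumerate}
\item Suppose that $\F$ contains $(0,\ldots,0,k)$ for one even and one odd $k$. Suppose also that, for every class $\cC$ of level $s<n$ and every $\varepsilon>0$, we have $|A_k\cap\cC|\ge k^{n-s-\varepsilon}$ for infinitely many $k$. Then $\F$ induces strict positive definiteness.
\item If membership in $\F$ depends only on the residue of $\alpha$ modulo a fixed positive integer, then $\F$ induces strict positive definiteness if and only if it meets every class.
\item Let $A_k=\{\alpha:\alpha_n=k,\ |\alpha_{n-1}|<T_k\}$ with integers $0\le T_k\le k+1$. Then $\F$ induces strict positive definiteness if and only if $T_k$ is unbounded along both the even and the odd $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case property (1) holds, because an $s$-thin set has $O(k^{n-s-\delta})$ elements of degree $k$. In the second, a nonempty intersection with a class contains a positive proportion of that class in infinitely many degrees, so meeting every class gives (1). The converse is contained in (4).

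In the third case, if $k$ has the right parity and $T_k$ is large, then $A_k$ contains at least a fixed positive multiple of $T_k^{n-s}$ elements of a given class of level $s$. They lie in a cube of side $2T_k$, which gives (1). If $T_k$ is bounded along one parity, then $\F$ misses a class with $\alpha_1\equiv M/2\pmod M$ for large $M$, and (4) fails.
\end{proof}

We now give the optimal form of \cite[Corollary 4.4]{GJ}, where $|A_k^c|=o(k^{(n-j)/2})$ is assumed.

\begin{corollary}
Let $1\le j\le n-1$, and let $N\subset\Z_+$ contain infinitely many integers of each parity. Suppose that, for $k\in N$, the set $A_k$ contains all indices of degree $k$ with $\alpha_j=0$. Let $D$ be the larger of the two lower limits of $|A_k^c|/k^{n-j}$ along the even and the odd $k\in N$. Then $\F$ induces strict positive definiteness if
\[
D=0\quad(j=1),\qquad D<\frac1{2^{n-j}(n-j)!}\quad(j\ge2).
\]
The conclusion can fail for arbitrarily small $D>0$ when $j=1$, and it can fail in the case of equality when $j\ge2$.
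\end{corollary}

\begin{proof}
In the degrees $k\in N$, nothing is omitted from a class of level $s>j$. By \eqref{eq:size}, a positive proportion of each class of level $s\le j$ is retained in infinitely many degrees. So property (1) holds. For the last assertion, omit exactly one class of level $j$ on which $\alpha_j$ is odd. Then (4) fails and $D=\vartheta_j$. For $j=1$ this tends to zero as $M\to\infty$.
\end{proof}

For the following random sets, the necessary condition (4) gives the exact threshold.

\begin{corollary}
Let $0\le p_{s,k}<1$. Include each $\alpha\in\Lambda_s\setminus\Lambda_{s+1}$ of degree $k$ in $\F$ with probability $p_{s,k}$, independently of all others. Then $\F$ almost surely induces strict positive definiteness if and only if, for every $s$, the series $\sum_kp_{s,k}k^{n-s}$ diverges both over the even and over the odd $k$.
\end{corollary}

\begin{proof}
Suppose that one of the series converges. If $s<n$, a class of level $s$ with $\alpha_s$ odd and degrees of that parity is almost surely met only finitely often. If $s=n$, a class of level $n$ is missed with positive probability. In both cases (4) fails with positive probability.

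Suppose that all the series diverge, and fix a discrete measure $\mu$. Apply Proposition \ref{prop:thin} to its restriction to the first $X_s$ that meets its support. By \eqref{eq:vanish} and \eqref{eq:size}, in every large degree $k$ of one parity there are at least $\frac12\vartheta_sk^{n-s}$ indices $\alpha\in\Lambda_s\setminus\Lambda_{s+1}$ with $\mu(Y_\alpha)\ne0$. Almost surely $\F$ contains one of them.

It remains to show that countably many measures suffice as tests. For each $\nu\geq1$ and each finite $I\subset\Lambda_1$ choose, if one exists, a discrete measure $\mu_{\nu,I}$ with at most $\nu$ atoms that annihilates $Y_\alpha$ for all $\alpha\in I$. The conditions $\sum_{i=1}^\nu c_iY_\alpha(x^{(i)})=0$ are real polynomial equations in the points and in the real and imaginary parts of the coefficients. By Hilbert's basis theorem, those with $\alpha\in\F$ follow from those with $\alpha$ in some finite $I\subset\F$. So if a discrete measure with $\nu$ atoms annihilates all harmonics indexed by $\F$, then $\mu_{\nu,I}$ exists and does so too.
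\end{proof}

For $n\ge3$, property (4) alone is not sufficient. Take
\[
\F=\Lambda_2\cup\{\alpha:\alpha_2-|\alpha_1|\le1,\ \alpha_3-\alpha_2\le1\}.
\]
This set contains all classes of level $s\ge2$. It meets each class of level one in at least a positive multiple of $k^{n-3}$ indices for infinitely many degrees $k$. On the circle $x_0=2^{-1/2}$, $x_2^2+x_3^2=\frac12$, every harmonic indexed by $\F\setminus\Lambda_2$ is a multiple of $1$, $x_2$, $x_3$ or $x_2x_3$. Some discrete measure $\mu$ on five points of this circle annihilates these four functions. Let $\mu'$ be its image under $(x_0,x_1)\mapsto(-x_0,-x_1)$. Then $\mu-\mu'\neq0$, while
\[
(\mu-\mu')(Y_\alpha)=(1-(-1)^{\alpha_1})\mu(Y_\alpha)=0\qquad\text{for all }\alpha\in\F.
\]
Thus the exponent $n-1$ required at level one cannot be lowered to $n-3$. We do not know the best exponent, nor whether (4) implies (3) on $\Sp^2$.

\section{The recurrence approach for projective spaces}

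On $P^n(\R)$ we use the basis formed by the $Y_\alpha$ of even degree. A measure on $\Sp^n$ is even exactly when it annihilates all harmonics of odd degree. Hence $\F$ induces strict positive definiteness on $P^n(\R)$ if and only if its union with all indices of odd degree does so on $\Sp^n$. Restricted to the classes with $\alpha_n$ even, property (1) of Theorem \ref{thm:sphere} is therefore sufficient on $P^n(\R)$, and property (4) is necessary.

Now let $\M=P^n(\K)$ with $\K\in\{\C,\mathbb H,\mathbb O\}$, normalized to have diameter $\pi/2$, and put $m=\dim_\R\K$. Fix $o\in\M$ and use geodesic polar coordinates $(r,\omega)\in[0,\pi/2]\times\Sp^{mn-1}$ about $o$. The identity component $G$ of the isotropy group acts transitively on the directions $\omega$, as $U(n)$, $Sp(n)Sp(1)$ or $Spin(9)$. The set $\M'=\{r=\pi/2\}$ is $P^{n-1}(\K)$, which is the sphere $\Sp^m$ when $n=2$. Let $\mathbb U$ be the unit circle if $\K=\C$, and $\{\pm1\}$ otherwise. We use two classical facts, for which we refer to \cite{Jo,JW,Sh}.

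\begin{enumerate}
\item[(a)] The space $L^2(\Sp^{mn-1})$ is the orthogonal sum of inequivalent irreducible $G$-modules $\cH_{t,q}$ of spherical harmonics of degree $2t+|q|$. Here $t\in\Z_+$, with $q\in\Z$ if $\K=\C$ and $q\in\Z_+$ otherwise. The module $\cH_{t,0}$ is the pullback of the $t$th eigenspace of $\M'$. If $\K=\C$, then $\cH_{0,1}$ and $\cH_{0,-1}$ consist of the complex-linear forms and of their conjugates. Otherwise $\cH_{0,1}$ consists of all complex-valued real-linear forms. If $\psi$ and $\ell_\pm$ are highest weight vectors of $\cH_{1,0}$ and $\cH_{0,\pm1}$, then $\psi^t\ell_\pm^{|q|}$, with the sign of $q$, is one of $\cH_{t,q}$. In particular $y(u\omega)=u^qy(\omega)$ for $y\in\cH_{t,q}$ and $u\in\mathbb U$.

\item[(b)] The eigenspace $H_k$ is the orthogonal sum, over $t+|q|\le k$, of the spaces
\[
H_{t,q,k}=\{(\sin r\cos r)^{|q|}g_t(\sin^2r)\,y(\omega):y\in\cH_{t,q}\},
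\]
where $g_t$ has the parameters $L=k-|q|$, $a=mn/2-1+|q|$ and $b=m/2-1+|q|$.
\end{enumerate}

We take a basis adapted to (b) and coefficients that are constant on each $H_{t,q,k}$, so that the kernel \eqref{eq:kernel} is $G$-invariant. Then $\F$ can be regarded as a set of triples $(t,q,k)$. A \emph{class} is now the set of triples with $q\equiv q_0\pmod M$, where $M$ is any positive even integer if $\K=\C$, and $M=2$ otherwise. A set of triples is \emph{thin} if, for some $C,\delta>0$, it has at most $CT^{2-\delta}$ elements with any given $k$ and with $(t,q)$ in any square of side $T\ge1$.

\begin{theorem}
For these $G$-invariant kernels on $P^n(\K)$, the following conditions are necessary for strict positive definiteness.
\begin{enumerate}
\item $\F$ contains a triple $(0,0,k)$.
\item The set of $t$ such that $(t,0,k)\in\F$ for some $k$ is infinite. If $n=2$, it contains infinitely many integers of each parity.
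\item $\F$ meets every class in an infinite set.
\end{enumerate}
Conversely, if (1) and (2) hold and the intersection of $\F$ with each class is not thin, then $\F$ induces strict positive definiteness.
\end{theorem}

\begin{proof}
The spaces $H_{t,q,k}$ with $q\ne0$ vanish on $\M'\cup\{o\}$. The space $H_{t,0,k}$ vanishes at $o$ exactly when $t>0$. Since $g_t(1)\ne0$, it restricts onto the $t$th eigenspace of $\M'$. By the isotropic characterizations \cite{CMS,BM}, condition (2) is equivalent to strict positive definiteness on $\M'$, and it is unaffected by discarding $t=0$. So (1) and (2) together are equivalent to strict positive definiteness on $\M'\cup\{o\}$.

For $0<r<\pi/2$, the measure $\sum_{u^M=1}u^{-q_0}\delta_{(r,u\omega)}$ annihilates all $H_{t,q,k}$ with $q\not\equiv q_0\pmod M$. Infinitely many of these measures have disjoint supports, so (3) is necessary as in Theorem \ref{thm:sphere}.

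For the converse, let $\mu$ be a discrete measure whose restriction $\sum c_{r,\omega}\delta_{(r,\omega)}$ to $0<r<\pi/2$ has a coefficient $c_{r_0,\omega_0}\ne0$. It suffices to find a class in which the triples with $\mu(H_{t,q,k})=\{0\}$ form a thin set. Let $\Omega$ be the finite set of directions that occur in the restriction.

For $\omega\in\Omega$, the functions $\gamma\mapsto\psi(\gamma\omega)$ and $\gamma\mapsto\ell_\pm(\gamma\omega)$ are nonzero and real analytic on the connected group $G$. Suppose that $\psi(\gamma\omega)=c\,\psi(\gamma\omega')$ for all $\gamma$. Then the evaluations at $\omega$ and $\omega'$ are proportional on $\cH_{1,0}$. This space has a real basis and the two evaluations have the same norm, so $c=\pm1$. Similarly, proportionality for $\ell_\pm$ forces $\omega'\in\mathbb U\omega$.

A nonzero analytic function on $G$ vanishes only on a null set. After replacing $\psi$ and $\ell_\pm$ by their translates under one suitable $\gamma$, we may therefore assume the following for $\omega,\omega'\in\Omega$:
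\begin{itemize}
\item $\psi(\omega)$ and $\ell_\pm(\omega)$ are nonzero;
\item $\psi(\omega)/\psi(\omega')$ is $\pm1$ or lies outside a countable set prescribed in advance;
\item $\ell_\pm(\omega)/\ell_\pm(\omega')$ is not a root of unity unless $\omega'\in\mathbb U\omega$.
\end{itemize}
We still have $\psi^t\ell_\pm^{|q|}\in\cH_{t,q}$. Write $\psi(\omega)=\sigma_\omega w_\omega$, with $\sigma_\omega=\pm1$ and with $w_\omega=w_{\omega'}$ whenever $\psi(\omega)=\pm\psi(\omega')$. As the countable set we take all products of a root of unity and a quotient of two elements of $\bigcup_r\Sigma(\sin^2r)$, the union being over the radii that occur. Then the set $P$ of the pairs $(\sin^2r,w_\omega)$ is nondegenerate.

Let $q\ne0$, fix the parity $\eta\in\{0,1\}$ of $t$, and apply $\mu$ to the element of $H_{t,q,k}$ with $y=\psi^t\ell_\pm^{|q|}$. The result has the form $\sum_Pv_{z,w}w^tg_t(z)$. The coefficient at $(\sin^2r_0,w_{\omega_0})$ is $(\sin r_0\cos r_0)^{|q|}$ times
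\begin{equation}\label{eq:coef}
\sum_{\omega:\,w_\omega=w_{\omega_0}}c_{r_0,\omega}\,\sigma_\omega^\eta\,\ell_\pm(\omega)^{|q|}.
\end{equation}
Choose a permitted modulus $M$ such that $u^M=1$ for every root of unity $u\in\mathbb U$ with $u\Omega\cap\Omega\ne\emptyset$. By Fourier inversion there is a $q_0$ with
\[
\sum_{u^M=1}c_{r_0,u\omega_0}u^{q_0}\ne0 .
\]
For $q\equiv q_0\pmod M$, merge the terms of \eqref{eq:coef} whose directions differ by an $M$th root of unity. Since $\psi(u\omega)=\psi(\omega)$, the merged term belonging to $\omega_0$ has a nonzero coefficient. No quotient of two of the remaining bases $\ell_\pm(\omega)$ is a root of unity. By Lemma \ref{lem:schmidt}, applied for each sign of $q$ and each $\eta$, the sum \eqref{eq:coef} vanishes for only finitely many $q\equiv q_0\pmod M$.

For every other nonzero $q$ in this class and every $k$, Theorem \ref{thm:zeros} shows that $\mu$ annihilates $H_{t,q,k}$ for at most $CT^{1-\delta}$ among any $T$ consecutive values of $t$. A square of side $T$ thus contains $O(T+T^{2-\delta})$ such triples of the class, uniformly in $k$. These triples form a thin set.
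\end{proof}

\end{document}
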